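# Sharp Conditions for Exact Penalization of Continuous Inequality Constraints under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the integral penalty function of Yu, Teo, Zhang and Bai for problems with continuous inequality constraints indexed by a $d$-dimensional cube. Exactness means here that local minimizers of the penalized problems which converge to a feasible point are eventually local minimizers of the original problem. We replace the linear independence condition, and the assumed decay rate of the iterates, by a local error bound for the largest constraint violation. We then determine all exponents that guarantee exactness, in terms of $d$, the order of the error bound and the Hölder smoothness of the constraint gradients. For smooth constraints with a Lipschitz error bound, such exponents exist if and only if $d=1$. If only minimizers with bounded penalty values are considered, they exist for every $d$ and for $C^1$ data. We also construct a modified penalty function, a finite sum, which is exact for every $C^1$ objective if and only if the Lipschitz error bound holds. For constraints with $s$ continuous derivatives in the index and a fixed penalty parameter, it uses $O(\epsilon^{-d/s})$ constraint values, where $\epsilon$ is the auxiliary variable. This order is optimal in a natural class of deterministic sampling penalties.

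## 1 Introduction

Specifications in filter, circuit and controller design often have to be met at every frequency or at every instant (see [8]). They lead to problems of the form

$$\min\ f(x) \tag{1.1a}$$

$$\text{subject to}\qquad \phi_j(x,\omega)\le 0,\quad \forall\,\omega\in\Omega,\ j=1,\dots,m, \tag{1.1b}$$

where $x\in\mathbb R^n$, $\Omega=[0,1]^d$, and $f:\mathbb R^n\to\mathbb R$ and $\phi_j:\mathbb R^n\times\mathbb R^d\to\mathbb R$ are of class $C^1$. We call this Problem (P) and assume that its feasible set $S$ is nonempty.

In [14], Yu, Teo, Zhang and Bai adapt the penalty function of Huyer and Neumaier [10] to Problem (P) with $d=1$. Their function $f_\sigma(x,\epsilon)$, recalled in (2.2), has an auxiliary variable $\epsilon\ge0$ and three exponents $\alpha,\beta,\gamma$. Their main result, Theorem 2.6, asserts that as $\sigma\to+\infty$, a convergent sequence of local minimizers eventually has $\epsilon=0$, and so consists of local minimizers of Problem (P). It assumes linear independence of the constraint gradients for each $\omega$. It also assumes that the constraint values along the sequence decay faster than a certain power of $\epsilon$. The second assumption cannot be checked from the data, and Example 1 below shows that the hypotheses as printed are not sufficient. The analysis is refined in [15], and the method is developed further in [11]. To our knowledge, these later results also rest on conditions of linear independence or Mangasarian–Fromovitz type.

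In [5], Dolgopolik shows that, under metric subregularity, a given local solution is a local minimizer of the Huyer–Neumaier function. In [6], this property is reduced to its counterpart for a nonsmooth penalty function. General criteria for the absence of infeasible stationary points are given in [7]. The subregularity in [5] refers to the norm being penalized. For $f_\sigma$ this is the $L^2$ norm, in which subregularity fails even for the constraint $x-\omega\le0$ on $[0,1]$. In [1], Andreani, Haeser, Prado and Secchin treat finitely many constraints with locally Lipschitz gradients. They show that the error bound is equivalent to a Polyak–Łojasiewicz inequality for the squared violation, and that it is the weakest condition giving bounded multipliers in an augmented Lagrangian method.

Nonsmooth exact penalties for Problem (P) are studied in [4] and [13]. In [2], a max-type penalty is combined with adaptive discretization, and exactness is proved under an extended no-nonzero-abnormal-multiplier condition.

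In this paper, the only constraint qualification is an error bound for the largest violation at the feasible limit point. Our main result, Theorem 2.11, gives necessary and sufficient conditions on $\alpha,\beta,\gamma$ for the conclusion of [14, Theorem 2.6] to hold for all problems with a given order of error bound and a given smoothness. For a Lipschitz error bound, the conditions are as follows.

| Constraints | All local minimizers | Local minimizers with bounded values |
|---|---|---|
| $C^2$ or $C^\infty$, $d=1$ | $\gamma\ge\beta,\ \alpha\ge2\beta$ | $\gamma\ge\beta,\ \alpha\ge2\beta$ |
| $C^2$ or $C^\infty$, $d\ge2$ | no exponents suffice | $\gamma\ge\beta,\ \alpha\ge(d+1)\beta,\ 2\alpha>(d+2)\gamma$ |
| $C^1$, any $d$ | no exponents suffice | $\gamma\ge\beta,\ \alpha\ge(d+2)\gamma$ |

Thus, in contrast with the finite case, an error bound need not exclude spurious minimizers even for $C^\infty$ data. Theorem 2.8 shows that an error bound is necessary if all $C^1$ objectives are allowed. Theorem 2.12 removes the two failures in the table by a modified penalty function, which needs only finitely many constraint values at each point with $\epsilon>0$. Theorem 2.13 gives a matching lower bound on their number for deterministic sampling penalties.

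Section 2 contains these results and their proofs. Section 3 gives an algorithm and three examples. Section 4 closes with a summary.

## 2 Exact penalty function method under an error bound

Write $[a]_+=\max\{0,a\}$, fix weights $W_j\in(0,1)$, and set

$$r(x)=\operatorname{dist}(x,S),\qquad v(x)=\max_{j}\max_{\omega\in\Omega}\ [\phi_j(x,\omega)]_+/W_j. \tag{2.1}$$

Given $\tau\in(0,1]$ and $\theta\in[0,1)$, we consider the following assumptions at a point $x^*\in S$.

**(A1)** There is $\kappa>0$ such that $r(x)\le\kappa v(x)^\tau$ for all $x$ near $x^*$.

**(A2)** $\max_{j,\omega}\|\nabla_x\phi_j(x,\omega)-\nabla_x\phi_j(y,\omega)\|=o(\|x-y\|^\theta)$ as $x,y\to x^*$, $x\ne y$.

The case $\tau=1$ of (A1) is the Lipschitz error bound. Assumption (A2) always holds with $\theta=0$. For $C^2$ constraints it holds with every $\theta<1$.

For $\alpha,\beta,\gamma,\sigma>0$, the penalty function of [14] is

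$$f_\sigma(x,\epsilon)=\begin{cases}f(x)&\text{if }\epsilon=0,\ x\in S,\\ f(x)+\epsilon^{-\alpha}\Delta(x,\epsilon)+\sigma\epsilon^\beta&\text{if }\epsilon>0,\\ +\infty&\text{otherwise,}\end{cases} \tag{2.2}$$

where

$$\Delta(x,\epsilon)=\sum_{j=1}^m\int_\Omega[\phi_j(x,\omega)-\epsilon^\gamma W_j]_+^2\,d\omega. \tag{2.3}$$

Problem $(P_\sigma)$ is the minimization of $f_\sigma$ over $\mathbb R^n\times[0,+\infty)$. Since $\Delta$ is continuous and $\Delta(x,0)>0$ outside $S$, the function $f_\sigma$ is lower semicontinuous. It therefore attains its minimum on $K\times[0,+\infty)$ for every nonempty compact $K$.

Put $\rho=\tau(1+\theta)$. The relevant conditions are

$$\tau\gamma\ge\beta\quad\text{and}\quad\tau(\alpha+\beta)\ge(d+2)\beta, \tag{C1}$$

$$2\rho\ge d+2, \tag{C2}$$

$$\rho\ge1\quad\text{and}\quad\rho\max\{2,\alpha/\gamma\}\ge d+2. \tag{C3}$$

Note that (C2) implies (C3). Only ratios of $\alpha,\beta,\gamma$ occur, so the requirement $\beta>2$ of [14] can always be met by scaling.

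The idea behind (C2) and (C3) is as follows. The error bound concerns the most violated constraint, whereas the gradient of $\Delta$ averages over all violated constraints. A narrow peak can thus be outweighed by a broad, shallow violation that pulls away from $S$. Under (C2), such a shallow violation is too small to matter. Under (C3), it may instead be cut off by the shift $\epsilon^\gamma W_j$.

### 2.1 Convergence analysis

For $\epsilon>0$, we abbreviate

$$h=\epsilon^\gamma,\quad u_j=[\phi_j-hW_j]_+,\quad I=\sum_j\int_\Omega W_ju_j\,d\omega,\quad D=\epsilon^{-\alpha}\Delta,\quad Q=\epsilon^{-\alpha}(\Delta+hI).$$

Differentiation gives

$$\nabla_xD=2\epsilon^{-\alpha}\sum_j\int_\Omega u_j\nabla_x\phi_j\,d\omega, \tag{2.4}$$

$$\epsilon\,\frac{\partial f_\sigma}{\partial\epsilon}=\sigma\beta\epsilon^\beta-\epsilon^{-\alpha}(\alpha\Delta+2\gamma hI)\ \ge\ \sigma\beta\epsilon^\beta-(\alpha+2\gamma)Q. \tag{2.5}$$

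**Definition 2.1.** *A spurious sequence at $x^*\in S$ consists of parameters $\sigma_k\to+\infty$ and local minimizers $(x^k,\epsilon_k)$ of $f_{\sigma_k}$, with finite values, such that $x^k\to x^*$ and $\epsilon_k>0$ for all $k$. We call $f_\sigma$ exact at $x^*$ if there is no spurious sequence. We call it boundedly exact at $x^*$ if there is none with $\sup_kf_{\sigma_k}(x^k,\epsilon_k)<+\infty$. The same terms apply to other penalty functions of $(x,\epsilon)$.*

If $(x,0)$ is a local minimizer of $f_\sigma$ with finite value, then $x$ is a local minimizer of Problem (P). Hence exactness is the conclusion of [14, Theorem 2.6]. Bounded values occur, for instance, when a descent method is started from $(x^0,\sigma^{-1/\beta})$ with $x^0\in S$.

The first lemma is a standard interpolation estimate. An estimate of this kind is applied to the quadratic penalty in [9].

**Lemma 2.2.** *For every bounded $K\subset\mathbb R^n$ there is $c>0$ such that, for all $x\in K$ and $h\ge0$,*

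$$\sum_j\int_\Omega[\phi_j(x,\omega)-hW_j]_+^2\,d\omega\ge c\,[v(x)-h]_+^{d+2}.$$

*Proof.* Let $\Lambda>\sup_Kv$ be a Lipschitz constant, in the maximum norm, of all $\phi_j(x,\cdot)/W_j$ on $\Omega$ with $x\in K$. Suppose that $a=v(x)-h>0$, and let $(j,\omega_0)$ attain the maximum in (2.1). Then $\phi_j-hW_j\ge W_ja/2$ at all points of $\Omega$ within distance $a/(2\Lambda)<1$ of $\omega_0$. These points form a set of volume at least $(a/(2\Lambda))^d$. □

**Lemma 2.3.** *If $\sigma_k\to+\infty$, $x^k\to x^*$ and $f_{\sigma_k}(x^k,\epsilon_k)$ is bounded above, then $\epsilon_k\to0$ and $x^*\in S$.*

*Proof.* We have $\sigma_k\epsilon_k^\beta=O(1)$ and $\Delta(x^k,\epsilon_k)=O(\epsilon_k^\alpha)$. Hence $\epsilon_k\to0$ and $\Delta(x^*,0)=0$. □

When (A1) holds, let $U_0$ be an open ball about $x^*$ on which the error bound is valid and $v\le1$. By Lemma 2.2, there is $c_1>0$ such that

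$$\Delta\ge c_1v^{d+2}\qquad\text{whenever }x\in U_0\text{ and }v(x)>2h. \tag{2.6}$$

The next two lemmas derive a decay rate from the data, in place of the rate assumed in [14].

**Lemma 2.4.** *Assume (A1) and (C1). For every $L>0$ there is $C$ such that $x\in U_0$, $\epsilon>0$ and $D\le Lr(x)$ imply $r(x)\le C\epsilon^\beta$.*

*Proof.* Since $r\le\kappa$ on $U_0$, we may assume $\epsilon<1$. If $v\le2h$, then $r\le2\kappa\epsilon^{\tau\gamma}\le2\kappa\epsilon^\beta$. If $v>2h$, then (2.6) gives $c_1v^{d+2}\le L\kappa\epsilon^\alpha v^\tau$. Thus

$$r\le\kappa\,(L\kappa\epsilon^\alpha/c_1)^{\tau/(d+2-\tau)},$$

and $\alpha\tau/(d+2-\tau)\ge\beta$ by (C1). □

**Lemma 2.5.** *Assume (A1) and (A2), and let $L>0$. Suppose that either (C2) holds and $B=+\infty$, or (C3) holds and $0<B<+\infty$. Then there is an open neighborhood $U\subset U_0$ of $x^*$ such that*

$$x\in U,\quad\epsilon>0,\quad\|\nabla_xD\|\le L,\quad D\le B\qquad\Longrightarrow\qquad Q\le Lr(x).$$

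*Proof.* If $v\le h$, then $Q=0$. So let $h<v\le1$, which gives $\epsilon<1$. Let $y\in S$ be nearest to $x$, so that $y\to x^*$ as $x\to x^*$. By (A2) and $\phi_j(y,\omega)\le0$,

$$\nabla_x\phi_j(x,\omega)^T(x-y)\ge\phi_j(x,\omega)-o(r^{1+\theta})$$

uniformly in $\omega$ as $x\to x^*$. Multiply by $u_j$, use $u_j\phi_j=u_j^2+hW_ju_j$, integrate and sum over $j$. By (2.4), we obtain, uniformly in $\epsilon$,

$$Q\le\tfrac12Lr+o(r^{1+\theta})\,\epsilon^{-\alpha}I. \tag{2.7}$$

By (A1), $r^{1+\theta}=O(v^\rho)$. It is therefore enough to show that

$$v^\rho I\le C_1(\Delta+hI) \tag{2.8}$$

with $C_1$ independent of $x$ and $\epsilon$. Indeed, the last term of (2.7) is then at most $Q/2$ when $x$ is close to $x^*$.

If $v\le2h$, then $v^\rho\le v\le2h$, and (2.8) holds. Now let $v>2h$. If $2\rho\ge d+2$, then (2.6) gives $v^\rho\le(\Delta/c_1)^{1/2}$. The Cauchy–Schwarz inequality gives $I\le(m\Delta)^{1/2}$, and (2.8) follows.

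In the remaining case, $B$ is finite and $\rho\alpha\ge(d+2)\gamma$. Then $c_1v^{d+2}\le B\epsilon^\alpha$, so

$$v^\rho\le(B/c_1)^{\rho/(d+2)}\epsilon^{\rho\alpha/(d+2)}\le(B/c_1)^{\rho/(d+2)}h.$$

This again gives (2.8). □

**Theorem 2.6.** *Assume (A1), (A2) and (C1). Suppose that either (C2) holds and $\bar f=+\infty$, or (C3) holds and $\bar f\in\mathbb R$. Then there are a neighborhood $U$ of $x^*$ and $\sigma_0>0$ such that, for every $\sigma\ge\sigma_0$:*

*(i) $f_\sigma$ has no stationary point in $U\times(0,+\infty)$ with value at most $\bar f$;*

*(ii) a point $\bar x\in U\cap S$ is a local minimizer of Problem (P) if and only if $(\bar x,0)$ is a local minimizer of Problem $(P_\sigma)$.*

*In particular, $f_\sigma$ is exact at $x^*$ in the first case and boundedly exact in the second.*

*Proof.* Take $L>\sup_{U_0}\|\nabla f\|$ and $B=\max\{1,\bar f-\inf_{U_0}f\}$. Let $C$ and $U$ be given by Lemmas 2.4 and 2.5.

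At a stationary point as in (i), we have $\|\nabla_xD\|\le L$ and $D\le B$. Hence $D\le Q\le Lr$, and so $Q\le LC\epsilon^\beta$. By (2.5), $\sigma\beta\le(\alpha+2\gamma)LC$. This is false for large $\sigma$, which proves (i).

For (ii), we use Clarke's exact penalization argument [3, Proposition 2.4.3]. Let $\bar x\in U$ be a local minimizer of Problem (P). If $x$ is close to $\bar x$, so is a nearest feasible point to $x$. Therefore

$$f(x)\ge f(\bar x)-Lr(x). \tag{2.9}$$

Lemma 2.4 implies $Lr\le D+LC\epsilon^\beta$ for all $x\in U_0$ and $\epsilon>0$. Thus $f_\sigma(x,\epsilon)\ge f(\bar x)$ for $x$ near $\bar x$ and all $\epsilon\ge0$, provided that $\sigma\ge LC$. The reverse implication follows by restricting $f_\sigma$ to $\epsilon=0$. □

**Corollary 1.** *Suppose that (A1) and (A2) hold at every feasible point, and that (C1) and (C3) hold. Let $\sigma_k\to+\infty$, and let $(x^k,\epsilon_k)$ be local minimizers of Problem $(P_{\sigma_k})$, with $x^k$ bounded and the values bounded above. Then, for all large $k$, $\epsilon_k=0$ and $x^k$ is a local minimizer of Problem (P).*

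*Proof.* Otherwise $x^k$ converges along a subsequence with $\epsilon_k>0$. The limit is feasible by Lemma 2.3, which contradicts Theorem 2.6. □

**Remark 1.** In two cases, Theorem 2.6 holds with $\bar f=+\infty$ under (A1) and (C1) alone. If the $\phi_j$ are convex in $x$, the last term of (2.7) is absent. Alternatively, suppose that some vector $e$ satisfies $\nabla_x\phi_j(x^*,\omega)^Te>0$ at all active indices, which is the Mangasarian–Fromovitz condition. By compactness, $\nabla_x\phi_j^Te\ge c_0>0$ wherever $x$ is near $x^*$ and $\phi_j\ge0$. A step of length $O(v)$ along $-e$ then restores feasibility, so (A1) holds with $\tau=1$. Moreover, (2.4) and $\|\nabla_xD\|\le L$ bound $\epsilon^{-\alpha}I$, so the last term of (2.7) is $o(r)$.

### 2.2 Necessity of the conditions

We first show that an error bound cannot be avoided.

**Lemma 2.7.** *Let $R_k:\mathbb R^n\times[0,+\infty)\to[0,+\infty]$ be lower semicontinuous, with $R_k(x,0)=+\infty$ for $x\notin S$ and $\inf_xR_k(x,\epsilon)\to+\infty$ as $\epsilon\to+\infty$. Suppose that $z^k\notin S$, $z^k\to x^*\in S$ and*

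$$\inf_\epsilon R_k(z^k,\epsilon)=o(r(z^k)).$$

*Then there is $f\in C^1(\mathbb R^n)$ such that, along a subsequence, $f+R_k$ has local minimizers $(x^k,\epsilon_k)$ with negative values, $\epsilon_k>0$ and $x^k\to x^*$.*

*Proof.* Put $r_k=r(z^k)$, and choose $\eta_k\to0$ with $\eta_kr_k>\inf_\epsilon R_k(z^k,\epsilon)$. The closed balls $K_k$ with center $z^k$ and radius $r_k/2$ miss $S$ and shrink to $x^*$. Passing to a subsequence, we may take them pairwise disjoint. Let $\zeta$ be smooth and supported in the open ball of radius $1/2$ about $0$, with $\zeta(0)=1$. Set

$$f(x)=-\sum_k\eta_kr_k\,\zeta\big((x-z^k)/r_k\big).$$

The terms have disjoint supports and their $C^1$ norms tend to zero, so $f\in C^1$. The minimum of $f+R_k$ on $K_k\times[0,+\infty)$ is attained and is negative. On the other hand, $f+R_k\ge0$ when $x\in\partial K_k$, and $f+R_k=+\infty$ on $K_k\times\{0\}$. Hence the minimizer is an interior point. □

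**Theorem 2.8.** *Fix the constraints and $x^*\in S$. If $f_\sigma$ is boundedly exact at $x^*$ for every $C^1$ objective, then $r\le\kappa v^{\beta/\gamma}$ near $x^*$ for some $\kappa$.*

*Proof.* Otherwise there are infeasible $z^k\to x^*$ with $v(z^k)^{\beta/\gamma}=o(r(z^k))$. For $\epsilon_k=v(z^k)^{1/\gamma}$ we have $\Delta(z^k,\epsilon_k)=0$. Choose $\sigma_k\to+\infty$ so slowly that $\sigma_k\epsilon_k^\beta=o(r(z^k))$. Now apply Lemma 2.7 to $R_k=f_{\sigma_k}-f$, which does not depend on $f$. □

**Corollary 2.** *Let $\gamma=\beta$ and $\alpha\ge(d+2)\beta$. Then $f_\sigma$ is boundedly exact at $x^*\in S$ for every $C^1$ objective if and only if the Lipschitz error bound holds at $x^*$. For $d=1$ and $C^2$ constraints, the same equivalence holds for exactness, and $\alpha\ge2\beta$ is enough.*

*Proof.* Combine Theorem 2.8 with Theorem 2.6. Take $\theta=0$ for the first assertion and $\theta=1/2$ for the second. □

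To show that (C1)–(C3) are necessary, we use a family of problems in two variables. Fix a smooth $b:\mathbb R\to[0,1]$ with compact support in $(3/4,3/2)$, equal to $1$ near $1$, all of whose positive powers are smooth. If $b_0$ has the other properties, then $b=\exp(1-1/b_0)$, extended by zero, has all of them. Put

$$t_k=2^{-k^2},\qquad t(y)=\sum_{k\ge1}t_k\,b(2^ky).$$

The terms have disjoint supports. Hence $0\le t\le1$, every positive power of $t$ is $C^\infty$, and $t=t_k$ near $2^{-k}$. We set $t^0=1$.

Write $t=t(x_2)$ and $\ell(\omega)=\omega_1+\dots+\omega_d$. For $p\ge1$ and $0<\eta\le1$, consider the $C^\infty$ constraints

$$\phi_1=\eta\,t^{p-1}x_1-\ell(\omega),\qquad\phi_2=x_1-2t. \tag{2.10}$$

Their feasible set is $S=\{x_1\le0\}$. If $0<x_1\le4t$, then $v\ge\eta4^{1-p}x_1^p$. If $x_1>4t$, then $v\ge x_1/2$. Thus (A1) holds at the origin with $\tau=1/p$. We shall also use the identity

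$$\int_\Omega[A-a\ell(\omega)]_+^2\,d\omega=c_d\,[A]_+^{d+2}a^{-d},\qquad c_d=\frac2{(d+2)!}, \tag{2.11}$$

which is valid for $a>0$ and $A\le a$.

**Lemma 2.9.** *Suppose that (C1) fails. Take the constraints (2.10) with $p=1/\tau$ and $\eta=1$, and let $f=-x_1$. Then $f_\sigma$ is not boundedly exact at the origin.*

*Proof.* At $z^k=(t_k,2^{-k})$ we have $\Delta\le t_k^{p(d+2)}$ by (2.11). If $\tau\gamma<\beta$, define $\epsilon_k'$ by $(\epsilon_k')^\gamma=t_k^p/W_1$, so that $\Delta(z^k,\epsilon_k')=0$. Otherwise $\tau(\alpha+\beta)<(d+2)\beta$, and we define it by $(\epsilon_k')^{\alpha+\beta}=t_k^{p(d+2)}$. In both cases

$$D(z^k,\epsilon_k')\le(\epsilon_k')^\beta=o(t_k).$$

Hence there are $\sigma_k\to+\infty$ with $f_{\sigma_k}(z^k,\epsilon_k')<0$ for large $k$.

Let $(x^k,\epsilon_k)$ minimize $f_{\sigma_k}$ over $[0,1]\times\{2^{-k}\}\times[0,+\infty)$. The minimum is negative, so $x_1^k>0$ and $\epsilon_k>0$. By Lemma 2.3, every cluster point of $x^k$ is feasible. Thus $x^k\to0$, and eventually $x_1^k<1$. The data do not depend on $x_2$ near $2^{-k}$, so these points are local minimizers of Problem $(P_{\sigma_k})$. □

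**Lemma 2.10.** *Let $1\le p\le q$, $1<q\le2$ and $2q\le p(d+2)$. There is a problem with $f=0$ such that:*

*(i) the constraint gradients are locally Hölder with exponent $q-1$, and the constraints are $C^\infty$ if $q=2$;*

*(ii) (A1) holds at the origin with $\tau=1/p$;*

*(iii) $f_\sigma$ is not exact at the origin, and it is not boundedly exact there if $p=q$ or $q\alpha\le p(d+2)\gamma$.*

*Proof.* Take (2.10) with $\eta=2^{-\gamma/\beta}W_1/10$, and add

$$\phi_3=x_1(t-x_1)(x_1^2+t^2)^{(q-2)/2}-t^{(q-p)(d+2)/d}\,\ell(\omega).$$

As a function of $(x_1,t)$, the first term, taken to be zero at $(0,0)$, is homogeneous of degree $q$ and smooth elsewhere. Its gradient is therefore Hölder with exponent $q-1$, and it is a polynomial when $q=2$. This proves (i). Since $\phi_3\le0$ for $x_1\le0$, the feasible set is unchanged, and (ii) follows.

Fix $k$, let $t=t_k$, and consider the points $x(z)=(tz,2^{-k})$ with $z\in[1/2,2]$. They are infeasible and satisfy $\phi_2\le0$. The function $\psi(z)=z(1-z)(1+z^2)^{(q-2)/2}$ satisfies

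$$\psi\le1/4,\qquad\psi(1/2)>1/5,\qquad\psi(1)=0.$$

The inequality $2q\le p(d+2)$ gives $t^q\le t^{(q-p)(d+2)/d}$. Hence (2.11) applies to both $\phi_1$ and $\phi_3$, and

$$\Delta(x(z),\epsilon)=c_d\,t^{p(d+2)}\Big\{[\eta z-W_1ht^{-p}]_+^{d+2}+[\psi(z)-W_3ht^{-q}]_+^{d+2}\Big\}. \tag{2.12}$$

Let $\bar\epsilon=(t^q/10)^{1/\gamma}$. For $\epsilon\le\bar\epsilon$, the expression in braces is at least $10^{-(d+2)}$ at $z=1/2$, and at most $\eta^{d+2}\le10^{-(d+2)}$ at $z=1$. Its value at $z=2$ is also at least its value at $z=1$. Therefore

$$\Delta(x(1),\epsilon)\le\min\{\Delta(x(1/2),\epsilon),\ \Delta(x(2),\epsilon)\}\qquad(\epsilon\le\bar\epsilon). \tag{2.13}$$

Set

$$\epsilon'=2^{-1/\beta}\bar\epsilon,\qquad M_k=1+D(x(1),\epsilon'),\qquad\sigma_k=M_k/(\epsilon')^\beta.$$

Then $\sigma_k\to+\infty$ and $f_{\sigma_k}(x(1),\epsilon')<2M_k=\sigma_k\bar\epsilon^\beta$. Consequently, a minimizer of $f_{\sigma_k}(x(z),\epsilon)$ over $[1/2,2]\times[0,+\infty)$ has $0<\epsilon<\bar\epsilon$. By (2.13), it can be chosen with $1/2<z<2$. The data do not depend on $x_2$ near $2^{-k}$, so we obtain a spurious sequence at the origin, with values below $2M_k$.

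If $p=q$, then $W_1(\epsilon')^\gamma t^{-p}=\eta$, and (2.12) gives $M_k=1$. In general, $M_k=1+O\big(t_k^{\,p(d+2)-q\alpha/\gamma}\big)$. This proves (iii). □

We can now state the main result.

**Theorem 2.11.** *Fix $d\ge1$, $\tau\in(0,1]$, $\theta\in[0,1)$ and $\alpha,\beta,\gamma>0$. Consider all pairs consisting of a Problem (P) and a feasible point $x^*$ at which (A1) and (A2) hold.*

*(a) $f_\sigma$ is exact at $x^*$ for every such pair if and only if (C1) and (C2) hold.*

*(b) $f_\sigma$ is boundedly exact at $x^*$ for every such pair if and only if (C1) and (C3) hold.*

*(c) Replace (A2) by the requirement that the constraints be $C^2$, or by the requirement that all data be $C^\infty$. Then (a) and (b) remain true with $\rho=2\tau$ and with strict inequalities in (C2) and (C3).*

*Proof.* Sufficiency is Theorem 2.6, applied in case (c) with $\theta$ close to $1$. The necessity of (C1) is Lemma 2.9.

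For the other conditions, take $q=2$ in case (c). Otherwise take $q\in(1+\theta,2]$ close to $1+\theta$. The problems of Lemma 2.10 then have the required smoothness. Failure of (C2), or of its strict form in case (c), gives $2\tau q\le d+2$. Failure of (C3), or of its strict form, gives

$$\tau q\le1\qquad\text{or}\qquad\tau q\max\{2,\alpha/\gamma\}\le d+2.$$

If $\tau q\le1$, apply Lemma 2.10 with $p=q$. The error bound of order $1/q\ge\tau$ implies (A1), and $f_\sigma$ is not even boundedly exact.

If $\tau q>1$, take $p=1/\tau<q$. Failure of (C2) gives $2q\le p(d+2)$, so Lemma 2.10 shows that $f_\sigma$ is not exact. Failure of (C3) gives both $2q\le p(d+2)$ and $q\alpha\le p(d+2)\gamma$, so $f_\sigma$ is not boundedly exact. □

Consider an interval, which is the setting of [14]. Under a Lipschitz error bound, the smoothness threshold for exactness is $\theta=1/2$. For smooth constraints, suitable exponents exist precisely when $\tau>3/4$. For bounded exactness they exist precisely when $\tau>1/2$.

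### 2.3 A penalty function with finitely many constraint evaluations

We now change $f_\sigma$ in two ways. The parameter $\sigma$ multiplies both penalty terms, which removes the obstruction of Lemma 2.10 when $\tau=1$. Also, the constraints are sampled on a grid that is refined smoothly as $\epsilon\to0$.

Let $s\ge1$ be an integer such that the derivatives of the $\phi_j$ in $\omega$ up to order $s$ exist and are continuous in $(x,\omega)$. The choice $s=1$ is always allowed.

For $i\ge0$, define a linear operator $T_i$ on $C(\Omega)$ in two steps. First, on each dyadic cube of side $2^{-i}$, interpolate at $(s+1)^d$ equally spaced nodes, including the vertices, by a polynomial of degree at most $s$ in each variable. Second, on each dyadic cube of side $2^{-i(s+1)}$, replace the interpolant by its value at the center. The result is a step function.

The operators $T_i$ are uniformly bounded in the supremum norm, and they use nested grids of $(s2^i+1)^d$ nodes. Interpolation reproduces Taylor polynomials of order $s$, and the second step adds an error $O(2^{-i(s+1)})$. Hence $\|T_i\phi_j(x,\cdot)-\phi_j(x,\cdot)\|_\infty=o(2^{-is})$, uniformly for bounded $x$.

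Let $\chi:[0,+\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,+\infty)$. For $0<\delta<1$, put

$$T^\delta=T_0+\sum_{i\ge1}\chi(2^{(i-1)s}\delta)\,(T_i-T_{i-1}).$$

For $2^{-is}\le\delta\le2^{-(i-1)s}$, this is a convex combination of $T_{i-1}$ and $T_i$. Thus the $T^\delta$ are uniformly bounded. Moreover, as $\delta\to0$,

$$\|T^\delta\phi_j-\phi_j\|_\infty=o(\delta),\qquad\|\partial_\delta T^\delta\phi_j\|_\infty=o(1), \tag{2.14}$$

uniformly for bounded $x$. For $\epsilon>0$, define

$$\delta=(1+\sigma+1/\epsilon)^{-1},\qquad\tilde u_j=[T^\delta\phi_j-\epsilon W_j]_+,\qquad\tilde\Delta=\sum_j\int_\Omega\tilde u_j^2\,d\omega,$$

$$g_\sigma(x,\epsilon)=f(x)+\sigma\big(\epsilon+\epsilon^{-d-2}\tilde\Delta\big). \tag{2.15}$$

Set $g_\sigma(x,0)=f_\sigma(x,0)$. Note that $\delta\le\epsilon$ and $0<\partial\delta/\partial\epsilon<1$.

The function $g_\sigma$ is lower semicontinuous, for the same reason as $f_\sigma$, and it is $C^1$ for $\epsilon>0$. Its integrals are finite sums. It requires the constraints at no more than

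$$(3s)^d\,(1+\sigma+1/\epsilon)^{d/s} \tag{2.16}$$

points of $\Omega$.

**Theorem 2.12.** *Let $x^*\in S$.*

*(a) $g_\sigma$ is exact at $x^*$ for every $C^1$ objective if and only if (A1) holds with $\tau=1$.*

*(b) Suppose that (A1) holds with $\tau=1$, and let $\sigma_0>\kappa\|\nabla f(x^*)\|$. There are a neighborhood $U$ of $x^*$ and $\epsilon_0>0$ such that, for every $\sigma\ge\sigma_0$, $g_\sigma$ has no stationary point in $U\times(0,\epsilon_0)$. Moreover, every local minimizer $\bar x\in U$ of Problem (P) gives a local minimizer $(\bar x,0)$ of $g_\sigma$.*

*Proof.* Assume (A1) with $\tau=1$. Let $(x^k,\epsilon_k)$ be stationary points of $g_{\sigma_k}$ with $\epsilon_k>0$, $x^k\to x^*$ and $\delta_k\to0$. We claim that

$$\limsup_k\sigma_k\le\kappa\|\nabla f(x^*)\|. \tag{2.17}$$

Drop the index $k$, and put $\tilde I=\sum_j\int_\Omega W_j\tilde u_j\,d\omega$. By (2.14), stationarity in $\epsilon$ reads

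$$1=(d+2)\epsilon^{-d-3}\tilde\Delta+2(1+o(1))\,\epsilon^{-d-2}\tilde I. \tag{2.18}$$

In particular, some $\tilde u_j$ is nonzero. Hence $v(x)\ge(1-o(1))\epsilon$, and so $\epsilon\to0$.

Equation (2.18) also gives $\tilde\Delta\le\epsilon^{d+3}$ for large $k$. By (2.14), $\tilde u_j\ge[\phi_j-hW_j]_+$ for some $h=(1+o(1))\epsilon$. Lemma 2.2 therefore yields

$$v(x)\le(1+o(1))\epsilon+(\tilde\Delta/c)^{1/(d+2)}. \tag{2.19}$$

Thus $v(x)=(1+o(1))\epsilon$. It follows that $\tilde u_j=o(\epsilon)$ uniformly, and so $\tilde\Delta=o(\epsilon)\tilde I$. Returning to (2.18), we find that $2\epsilon^{-d-2}\tilde I\to1$.

Let $y\in S$ be nearest to $x$, so that $r=\|x-y\|\le(\kappa+o(1))\epsilon$. Apply the uniformly bounded operator $T^\delta$ to the first order Taylor expansion of $\phi_j$ in $x$. Wherever $\tilde u_j>0$, this and (2.14) give

$$\nabla_x(T^\delta\phi_j)(x,\omega)^T(x-y)=T^\delta\phi_j(x,\omega)-T^\delta\phi_j(y,\omega)+o(r)\ge(1-o(1))\,\epsilon W_j.$$

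Stationarity in $x$ now implies

$$\|\nabla f(x)\|\,r\ \ge\ 2\sigma\epsilon^{-d-2}\tilde I\,(1-o(1))\epsilon=(1-o(1))\,\sigma\epsilon.$$

This proves (2.17). We have $\delta_k\to0$ whenever $\sigma_k\to+\infty$ or $\epsilon_k\to0$. Hence (2.17) gives both the sufficiency in (a) and the first assertion of (b).

For the second assertion of (b), choose $L>\|\nabla f(x^*)\|$ with $\kappa L<\sigma_0$. Shrink $U$ to an open ball in $U_0$ on which $\|\nabla f\|\le L$. As in (2.9), $f(x)\ge f(\bar x)-\kappa Lv(x)$ near $\bar x$. Inequality (2.19) does not use stationarity, so it holds as $(x,\epsilon)\to(\bar x,0)$ with $\epsilon>0$. Since $v(x)\to0$, it shows that either $\epsilon^{-d-2}\tilde\Delta\ge v(x)$ or $v(x)\le(1+o(1))\epsilon$. In both cases, $g_\sigma(x,\epsilon)\ge f(\bar x)$ near $(\bar x,0)$.

Finally, suppose that the Lipschitz error bound fails. Take infeasible $z^k\to x^*$ with $v(z^k)=o(r(z^k))$. Put $\epsilon_k=2v(z^k)$, and choose $\sigma_k\to+\infty$ with $\sigma_k\epsilon_k=o(r(z^k))$. By (2.14), $\tilde\Delta$ vanishes at $(z^k,\epsilon_k)$ for large $k$. Lemma 2.7 with $R_k=g_{\sigma_k}-f$ gives a spurious sequence for some $C^1$ objective. □

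The threshold in (b) cannot be lowered in general. For $f=-x$ and $\phi_1=x$ we have $\kappa=W_1$ and $g_\sigma(W_1\epsilon,\epsilon)=(\sigma-W_1)\epsilon$, which is negative when $\sigma<W_1$.

To discuss the count (2.16), we define a *sampling penalty*. This is a rule that assigns to each $C^s$ constraint $\phi$ a function $f(x)+\Psi_\sigma(x,\epsilon)+\sigma\epsilon$ with the following properties.

- $\Psi_\sigma\ge0$ is lower semicontinuous and independent of $f$, and $\Psi_\sigma(x,0)=+\infty$ for $x\notin S$.
- For $\epsilon>0$, $\Psi_\sigma(x,\epsilon)$ is computed deterministically from $\sigma,x,\epsilon$ and the values of $\phi(x,\cdot)$ at no more than $N_\sigma(\epsilon)$ points of $\Omega$. These points may be chosen adaptively.
- $\Psi_\sigma(x,\epsilon)=0$ when $\epsilon>0$ and all the sampled values are zero.

The function $g_\sigma$ is a sampling penalty. The next proof uses the hidden bump argument that is standard in information-based complexity (see [12]).

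**Theorem 2.13.** *Suppose that a sampling penalty for $n=2$, $m=1$ satisfies $\liminf_{\epsilon\to0}\epsilon^{d/s}N_\sigma(\epsilon)=0$ for arbitrarily large $\sigma$. Then, for some $C^s$ constraint and some $C^1$ objective, it is not boundedly exact at a feasible point where the Mangasarian–Fromovitz condition holds.*

*Proof.* Choose such parameters $\sigma_k\to+\infty$ with $\sigma_k\ge1$, and put $\lambda_k=2^{-k^2}/\sigma_k$. Choose $\epsilon_k>0$ so that $n_k=\lfloor N_{\sigma_k}(\epsilon_k)^{1/d}\rfloor+1$ satisfies $\epsilon_kn_k^s\le\lambda_k^2$.

Let $z^k=(0,2^{-k})$, and run the rule at $(\sigma_k,z^k,\epsilon_k)$ with all sampled values equal to zero. It samples fewer than $n_k^d$ points, so it misses the interior of one of the $n_k^d$ equal subcubes of $\Omega$. Let $\zeta_k$ be a rescaled copy of a fixed smooth bump with maximum $1$, supported in that interior. Put $a_k=\lambda_kn_k^{-s}$ and

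$$\phi(x,\omega)=x_1+\sum_ka_k\,b(2^kx_2)\,\zeta_k(\omega).$$

The $k$th term has $C^s$ norm $O(2^{ks}\lambda_k)$, so $\phi$ is $C^s$ and Lipschitz. The origin is feasible, and $\partial\phi/\partial x_1\equiv1$.

By construction, $\Psi_{\sigma_k}(z^k,\epsilon_k)=0$ and $\sigma_k\epsilon_k\le2^{-k^2}a_k$. On the other hand, $\max_\omega\phi(z^k,\omega)=a_k$, so $r(z^k)$ is at least a fixed positive multiple of $a_k$. Lemma 2.7 with $R_k=\Psi_{\sigma_k}+\sigma_k\epsilon$ completes the proof. □

## 3 Algorithm and examples

With $g_\sigma$, the outer iteration of [14] needs no adjustment of exponents.

**Algorithm 1**

**Step 1** Choose $s$ and the weights $W_j$. Set $\sigma_1=10$ and $k=1$.

**Step 2** Find a local minimizer $(x^k,\epsilon_k)$ of $g_{\sigma_k}$ with finite value.

**Step 3** If $\epsilon_k=0$, stop. Otherwise set $\sigma_{k+1}=10\sigma_k$, increase $k$ by one and return to Step 2.

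**Remark 2.** Suppose that Step 2 can always be carried out. If the algorithm stops, then $x^k$ is a local minimizer of Problem (P). If it does not stop, Theorem 2.12 shows that no cluster point of $x^k$ is a feasible point satisfying the Lipschitz error bound.

**Remark 3.** Step 2 is idealized. An inner method may reach $\epsilon=0$ only in the limit. The bound (2.16) concerns one evaluation of $g_\sigma$, not the total work.

The following analytic examples compare our assumptions with those of [14]. In each of them $d=m=1$.

**Example 1** Let $f(x)=-x^3$ and $\phi_1(x,\omega)=x$, with $\alpha=1$, $\beta=8$ and $\gamma=2$. The origin is the only local minimizer of Problem (P), and $\partial\phi_1/\partial x=1$. Since

$$f_\sigma(W_1\epsilon^2,\epsilon)=-W_1^3\epsilon^6+\sigma\epsilon^8,$$

the minimum of $f_\sigma$ on $[-1/2,1/2]\times[0,1/2]$ is negative. At a minimizer, $x>0$, $\epsilon>0$ and $[x-W_1\epsilon^2]_+^2<\epsilon x^3\le x^2/4$. Hence $x<2\epsilon^2$, and $\sigma\epsilon^8<x^3$ gives $\epsilon^2<8/\sigma$. For $\sigma>32$ the minimizer is interior, and we obtain a spurious sequence.

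Along this sequence $\phi_1=o(\epsilon^\nu)$ with $\nu=3/2$. Also $\min\{\gamma,\nu\}>\alpha$ and $2\min\{\gamma,\nu\}>\alpha+1$. Thus all hypotheses of [14, Theorem 2.6] hold, but its conclusion fails. The missing condition is $\gamma\ge\beta$ in (C1).

**Example 2** Let $\phi_1=x_1\cos2\pi\omega+x_2\sin2\pi\omega+e^{-1/x_3^2}$, where the last term is zero at $x_3=0$. Then $S=\{0\}$ and $\nabla_x\phi_1\ne0$ for every $\omega$, so the linear independence condition of [14] holds. No Hölder error bound holds along the $x_3$ axis. By Theorem 2.8, no choice of exponents makes $f_\sigma$ boundedly exact for all $C^1$ objectives.

**Example 3** Let $\phi_1=(x_2-\xi(x_1))\sin2\pi\omega$, where $\xi$ is any $C^1$ function. The feasible set is the graph of $\xi$. Both the linear independence condition and the Mangasarian–Fromovitz condition fail at every feasible point. However, $r(x)\le|x_2-\xi(x_1)|\le v(x)$. Hence, for every $C^1$ objective and at every feasible point, $g_\sigma$ is exact, and $f_\sigma$ is boundedly exact when $\gamma\ge\beta$ and $\alpha\ge3\gamma$.

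## 4 Conclusions

We have determined the exponents for which the penalty function of [14] is exact, or boundedly exact, for all problems with an error bound of given order and constraints of given Hölder smoothness. The answer depends on the dimension of the index set. In particular, for smooth constraints with a Lipschitz error bound, exactness without a bound on the values can be guaranteed on an interval but not on a square. The finite sum (2.15) has no such limitation. For $C^1$ constraints in any dimension, it is exact at a feasible point for all $C^1$ objectives precisely when the Lipschitz error bound holds there. Among sampling penalties, its number of constraint evaluations has the optimal order in $\epsilon$.
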